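# Polynomial solutions of parameter-dependent convex programs: a finiteness principle without strict feasibility

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider convex constraints on $p$ unknowns, depending on a parameter in a bounded set $K\subset\mathbb R^m$. We prove that they have a *polynomial* solution on $K$ if and only if, for every finite subset of the closure of $K$, some polynomial map satisfies them near that subset. Strict feasibility, closedness and continuity of the data are not assumed. For one parameter, subsets of $p+1$ points suffice, and this number is optimal. For two parameters there is no such bound. On unbounded sets the principle fails for polynomials, but it holds for rational maps without real poles, once infinity is counted among the test points.

## 1 Introduction

When the data of a convex program depend on parameters that are known at the time of the decision, the decision becomes a function of these parameters. To compute such a function one usually restricts it to a simple class, most often the polynomials. It is then important to know when this restriction preserves feasibility.

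Bliman [5] showed that it does for strict linear matrix inequalities depending continuously on a parameter in a compact set. Bliman and Prieur [6] extended this to general strict convex inequalities. Results of the same kind hold for continuous linear programs [4] and for time-varying semidefinite programs [2], where integral terms are also allowed. All these results assume strict feasibility, because their proofs approximate a continuous solution and use the margin to absorb the error. The assumption cannot simply be deleted [2, Example 1]. Yet it excludes equality constraints, degenerate matrix inequalities and, in general, the requirement that the decision be optimal.

Much more is known about non-strict constraints when one only asks for solutions of finite smoothness. There are finiteness principles for smooth and for Lipschitz selections [9, 10], and further work on infinite sets and on linear inequalities [11, 12, 14]. Partitions of unity with small supports are available in these classes, and the finiteness principles assume a uniform bound on the norms of the partial solutions. For polynomials, the closest results we know come from real algebraic geometry. Generic separation of two semialgebraic sets by a polynomial can be tested on finite spaces of orderings, by work of Bröcker [7, 3] which Acquistapace, Andradas and Broglia developed into a decision procedure [1]. There are also local-global principles for sums-of-squares certificates of a given polynomial with zeros [18, 8].

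We give here a necessary and sufficient condition for the existence of a polynomial solution, valid for *arbitrary* convex constraints on a bounded parameter set. It says that every obstruction is already present in arbitrarily small neighborhoods of finitely many points. To our knowledge, no criterion of this generality was available. The main theorem of [6] is the special case in which the condition follows from Lagrange interpolation.

The proof does not approximate a solution. It combines finitely many partial solutions exactly, with weights obtained from a quadratic equation over the complex polynomials. It gives no bound on the degree.

Section 2 contains the statements. The main one is Theorem 1. Corollary 2 treats worst-case costs, Theorem 3 unbounded parameter sets, Theorem 4 semialgebraic data, and Theorem 5 the number of test points. The proofs are in Section 3.

## 2 Existence of polynomial solutions

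Throughout, $K$ is a subset of $\mathbb R^m$, and a convex set $F(\delta)\subset\mathbb R^p$ is given for each $\delta\in K$. Nothing else is assumed about $F$ unless stated. The setting of [6] is
$$F(\delta)=\{x\in\mathbb R^p\ :\ G(x,\delta)<_{\mathcal C}0\},\tag{1}$$
where $\mathcal C$ is a proper cone, and $G$ is continuous and $\mathcal C$-convex in $x$. Here non-strict inequalities, affine equations and discontinuous data are allowed as well.

A map $x$ is a *solution on* $D\subset K$ if $x(\delta)\in F(\delta)$ for all $\delta\in D$. Let $\widehat{\mathbb R}^m=\mathbb R^m\cup\{\infty\}$ be the one-point compactification of $\mathbb R^m$. A map is a *solution near* $E\subset\widehat{\mathbb R}^m$ if it is a solution on $K\cap U$ for some open set $U\supset E$. We write $\overline K$ for the closure of $K$ in $\mathbb R^m$.

**Theorem 1.** *Let $K$ be bounded, and let every $F(\delta)$ be convex. There exists a polynomial solution on $K$ if and only if, for every finite set $E\subset\overline K$, there exists a polynomial solution near $E$.*

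The degree and the coefficients of the solution near $E$, and the size of the neighborhood, may depend on $E$ in any way.

To recover [6, Theorem 1], let $K$ be compact and let the sets (1) be nonempty. Given a finite $E\subset K$, choose a polynomial map with $x(a)\in F(a)$ for all $a\in E$. By continuity of $G$, it is a solution near $E$.

The same argument allows the margin to vanish. Suppose that for each $a\in\overline K$ there are $c>0$, an integer $k\ge0$ and a polynomial map $y_a$ such that, for $\delta\in K$ near $a$, the set $F(\delta)$ contains the closed ball with center $y_a(\delta)$ and radius $c\|\delta-a\|^k$. Then Hermite interpolation verifies the condition of Theorem 1.

In general, the points cannot be tested one at a time. Consider on $K=[-2,2]$ the linear inequalities
$$0\le x\le1,\qquad(\delta-1)x\le0,\qquad(\delta+1)(1-x)\ge0 .$$
Near each point, one of the constants $0$ and $1$ is a solution. But every solution equals $0$ for $\delta>1$ and $1$ for $\delta<-1$, so none is polynomial.

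Convexity is needed too. On the unit circle of $\mathbb C$, the constraint $|x^2-\delta|<1$ can be met near any finite set by interpolation. A comparison of winding numbers shows that it has no continuous solution.

We turn to optimal values, with the conventions $\inf\emptyset=+\infty$ and $\sup\emptyset=-\infty$.

**Corollary 2.** *Let $K$ be bounded, and let $g:\mathbb R^p\times K\to\mathbb R$ be quasiconvex in its first variable. Define*
$$\gamma^*=\inf\Big\{\sup_{\delta\in K}g(x(\delta),\delta)\ :\ x\text{ a polynomial solution on }K\Big\},$$
$$\gamma(E)=\inf\Big\{\sup_{\delta\in K\cap U}g(x(\delta),\delta)\ :\ U\supset E\text{ open},\ x\text{ a polynomial solution on }K\cap U\Big\}.$$
*Then $\gamma^*=\max\{\gamma(E):E\subset\overline K\text{ finite}\}$, and this maximum is attained.*

If $K$ is compact, $g$ is continuous and the $F(\delta)$ are nonempty sets of the form (1), interpolation gives $\gamma(E)=\max_{a\in E}\inf_{x\in F(a)}g(x,a)$. The formula of [6, Corollary 2] follows.

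We next remove the boundedness assumption. A map is called *regular* if it has the form $P/q$, where $P$ is a polynomial map and $q$ is a polynomial that is positive on all of $\mathbb R^m$.

**Theorem 3.** *Let $K$ be any subset of $\mathbb R^m$.*

*(i) There exists a regular solution on $K$ if and only if there exists a regular solution near every finite subset of $\widehat{\mathbb R}^m$.*

*(ii) If each $F(\delta)$ is also invariant under multiplication by positive scalars, the same equivalence holds for polynomial solutions.*

*(iii) Without this invariance, the equivalence can fail for polynomial solutions, even for strict linear inequalities with continuous data on a closed subset of $\mathbb R^6$.*

For semialgebraic data, neighborhoods can be replaced by points, provided that their coordinates are allowed to lie in a real closed field $R\supset\mathbb R$. Over such a field, $K(R)$ and $F$ are defined by the same formulas as over $\mathbb R$.

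**Theorem 4.** *Let $K$ be bounded, and let $K$ and the graph of $F$ be semialgebraic. There exists a polynomial solution on $K$ if and only if, for any finitely many real closed fields $R_1,\dots,R_k\supset\mathbb R$ and points $\delta^i\in K(R_i)$, some polynomial map $x$ with real coefficients satisfies*
$$x(\delta^i)\in F(\delta^i),\qquad i=1,\dots,k .$$
*With regular maps in place of polynomial maps, this holds without the boundedness assumption.*

Our last result concerns the number of test points. A *generic rational solution* on $D\subset K$ is a pair $(q,P)$, formed by a nonzero polynomial and a polynomial map, such that $P/q$ is a solution on $\{\delta\in D:q(\delta)\ne0\}$. Generic rational solutions near a set are defined as before.

**Theorem 5.** *(i) If $m=1$, it suffices in Theorem 1 to test sets of at most $p+1$ points. Sets of at most $p$ points do not suffice.*

*(ii) If $m=2$ and $p=1$, no fixed number of points suffices in Theorem 1.*

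*(iii) For any $m$ and any $K\subset\mathbb R^m$, there exists a generic rational solution on $K$ if and only if there exists one near every set of at most $(p+1)2^m$ points of $\widehat{\mathbb R}^m$.*

We do not claim that the number in (iii) is optimal.

## 3 Proof of the results

### 3.1 Proof of Theorem 1

The plan follows Radon's proof of Helly's theorem [16]. From maps that each fail on one piece of $K$, we build a map that fails on none. We say that a class $\mathcal X$ of maps $K\to\mathbb R^p$ has *property* (R) if, for every infinite sequence $x_1,x_2,\dots$ in $\mathcal X$, there exist $n\ge2$ and $x\in\mathcal X$ such that
$$x(\delta)\in\operatorname{conv}\{x_j(\delta)\ :\ j\le n,\ j\ne i\}\qquad\text{for all }\delta\in K\text{ and all }i\le n .\tag{2}$$

The main task is to prove (R) for polynomial maps. Their degrees are unbounded, so the affine dependence used by Radon is not available. We replace it by a dependence whose coefficients are squares of complex polynomials. It comes from the following classical result, see [13] and [15, Chapter 5]. The use of this result for questions of real positivity goes back to Pfister's work on sums of squares [15].

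**Theorem (Tsen–Lang).** *Let $r\ge0$. Any $s$ quadratic forms over $\mathbb C(t_1,\dots,t_r)$ in more than $s2^r$ variables have a nontrivial common zero over this field.* ∎

Write $A=\mathbb C[\delta_1,\dots,\delta_m]$.

**Lemma 6.** *Let $(Y_j)_{j\in I}$ be an infinite family of nonzero elements of a finitely generated $A$-module. There exist a finite set $J\subset I$ and elements $u_j\in A$, $j\in J$, such that $\sum_{j\in J}u_j^2Y_j=0$, while $u_k^2Y_k\ne0$ for some $k\in J$.*

*Proof.* For $S\subset\{1,\dots,m\}$, put $A_S=\mathbb C[\delta_i:i\in S]$. Let $I_S$ be the set of $j\in I$ such that no nonzero element of $A_S$ annihilates $Y_j$. As $I_\emptyset=I$, we can choose $S$ maximal among the sets for which $I_S$ is infinite. Then
$$I'=I_S\setminus\bigcup_{i\notin S}I_{S\cup\{i\}}$$
is infinite. Let $\Bbbk$ be the fraction field of $A_S$, and let $M$ be the $A$-module generated by the $Y_j$ with $j\in I'$.

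For $j\in I'$ and each $i\notin S$, some nonzero element of $A_{S\cup\{i\}}\subset\Bbbk[\delta_i]$ annihilates $Y_j$. Hence $\Bbbk\otimes_{A_S}AY_j$ has finite dimension over $\Bbbk$. Since $A$ is Noetherian, finitely many of these $Y_j$ generate $M$. Therefore $\Bbbk\otimes_{A_S}M$ has finite dimension, say $s$.

Take a finite $J\subset I'$ with $|J|>s2^{|S|}$. In $\Bbbk\otimes_{A_S}M$, the equation $\sum_{j\in J}v_j^2Y_j=0$ is a system of $s$ homogeneous quadratic equations over $\Bbbk$. By the Tsen–Lang theorem it has a nonzero solution. After clearing denominators, we may assume that all $v_j$ lie in $A_S$.

The element $\sum_{j\in J} v_j^2Y_j$ of $M$ vanishes in the localization, so it is annihilated by some nonzero $b\in A_S$. Put $u_j=bv_j$. Then $\sum_{j\in J} u_j^2Y_j=0$. If $v_k\ne0$, then $u_k^2$ is a nonzero element of $A_S$, and $u_k^2Y_k\neq 0$ because $k\in I_S$. ∎

The coefficients in Lemma 6 may have common zeros, which would produce poles in our solution. The next lemma gives a relation in which one coefficient equals $1$.

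**Lemma 7.** *For every sequence $X_1,X_2,\dots$ in $A^{p+1}$ there exists $N\ge1$ with the following property. For each $n>N$, there are $f_1,\dots,f_N\in A$ such that*
$$X_n+\sum_{j=1}^Nf_j^2X_j=0 .$$

*Proof.* Call a submodule $Q\subset A^{p+1}$ *represented* if there exists $N$ such that every element of $Q$ has the form $\sum_{j\le N}f_j^2X_j$ with $f_j\in A$. The zero submodule is represented. Since $A^{p+1}$ is Noetherian, there is a maximal represented submodule $Q$. Fix a corresponding $N$.

We claim that $X_j\in Q$ for all but finitely many $j$. Otherwise, Lemma 6 applied in $A^{p+1}/Q$ gives a finite set $J$ of indices larger than $N$, an index $k\in J$ and elements $u_j\in A$ with
$$\sum_{j\in J}u_j^2X_j\in Q,\qquad u_k^2X_k\notin Q .$$
For any $t\in A$, put $f_k=(1+t)u_k$, and $f_j=(1-t)u_j$ for $j\in J\setminus\{k\}$. Then
$$\sum_{j\in J}f_j^2X_j=(1-t)^2\sum_{j\in J}u_j^2X_j+4t\,u_k^2X_k .$$
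So every element of $Q'=Q+Au_k^2X_k$ is the sum of an expression $\sum_{j\in J}f_j^2X_j$ and an element of $Q$. The latter can be represented with the indices $1,\dots,N$, none of which is in $J$. Thus $Q'$ is represented. As $Q'\supsetneq Q$, this contradicts maximality and proves the claim.

Now increase $N$ so that $X_n\in Q$ for all $n>N$, and represent $-X_n$. ∎

Complex relations give information on real convex hulls in the following way.

**Lemma 8.** *Let $(X_j)_{j\in J}$ be finitely many real vectors, and suppose that $\sum_{j\in J} z_jX_j=0$ with $z_j\in\mathbb C$. Then, for every $i\in J$, the vector $\sum_{j\in J}|z_j|X_j$ is a nonnegative combination of the $X_j$ with $j\ne i$.*

*Proof.* Choose $\omega\in\mathbb C$ with $|\omega|=1$ and $\omega z_i=|z_i|$. The $X_j$ are real, so $\sum_j\operatorname{Re}(\omega z_j)X_j=0$. Hence
$$\sum_j|z_j|X_j=\sum_j\big(|z_j|-\operatorname{Re}(\omega z_j)\big)X_j .$$
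The coefficients on the right are nonnegative, and that of $X_i$ is zero. ∎

For $f\in A$, the function $|f|^2$ on $\mathbb R^m$ is a real polynomial. This is the reason for requiring squares in Lemma 7.

**Proposition 9.** *If $K$ is bounded, the polynomial maps have property (R).*

*Proof.* Let $x_1,x_2,\dots$ be polynomial maps, and put $X_j=(1,x_j)$. Apply Lemma 7 to this sequence, obtaining $N_1$, and apply it again to $(X_j)_{j>N_1}$. This gives an integer $n$, a partition of $\{1,\dots,n-1\}$ into $J_1=\{1,\dots,N_1\}$ and $J_2=\{N_1+1,\dots,n-1\}$, and elements $f_j\in A$ such that
$$X_n+\sum_{j\in J_1}f_j^2X_j=0,\qquad X_n+\sum_{j\in J_2}f_j^2X_j=0 .\tag{3}$$

Put $w_j=|f_j|^2$ and $w=\sum_{j<n}w_j$. By the Weierstrass theorem on the compact set $\overline K$, there is a real polynomial $\rho$ with
$$\frac1{w+2}<\rho<\frac1{w+1}\quad\text{on }\overline K .$$
We show that the polynomial map
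$$x=\rho\sum_{j<n}w_jx_j+(1-\rho w)\,x_n$$
satisfies (2).

Fix $\delta\in K$, and evaluate all functions at $\delta$. Let $\tau=1/\rho-w$, so that $1<\tau<2$. For $\ell=1,2$, let $Z_\ell=\sum_{j\in J_\ell}w_jX_j$. Then
$$\rho^{-1}(1,x)=\tau X_n+Z_1+Z_2 .\tag{4}$$
By (3) and Lemma 8, the vector $X_n+Z_\ell$ is a nonnegative combination of the $X_j$, $j\in J_\ell\cup\{n\}$, from which any one chosen index can be omitted. According to the index $i$ to be omitted, write the right side of (4) as
$$\begin{aligned}
&(X_n+Z_1)+(\tau-1)X_n+Z_2&&\text{if }i\in J_1,\\
&(X_n+Z_2)+(\tau-1)X_n+Z_1&&\text{if }i\in J_2,\\
&\tfrac\tau2(X_n+Z_1)+\tfrac\tau2(X_n+Z_2)+\big(1-\tfrac\tau2\big)(Z_1+Z_2)&&\text{if }i=n .
\end{aligned}$$
In each case we obtain $(1,x)=\sum_{j\ne i}\mu_j(1,x_j)$ with all $\mu_j\ge0$. The first coordinate gives $\sum_{j\ne i}\mu_j=1$. This proves (2). ∎

It remains to pass from finite sets to the whole of $K$. We use a minimal closed set, as in Ransford's proof of the Bishop–Stone–Weierstrass theorem [17]. For open sets $U_1,\dots,U_n$, write
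$$[U_1,\dots,U_n]=\bigcup_{i\le n}\ \bigcap_{j\le n,\ j\ne i}U_j .$$
This is the open set of points that belong to all the $U_j$ except at most one.

**Lemma 10.** *Let $\mathcal U$ be a family of open subsets of a compact Hausdorff space $T$. Then $T\in\mathcal U$ in each of the following cases.*

*(a) Every finite subset of $T$ lies in a member of $\mathcal U$, and for every sequence $U_1,U_2,\dots$ in $\mathcal U$ there is $n\ge2$ with $[U_1,\dots,U_n]\in\mathcal U$.*

*(b) For some $N\ge1$, every subset of $T$ with at most $N$ points lies in a member of $\mathcal U$, and $[U_1,\dots,U_{N+1}]\in\mathcal U$ for all $U_1,\dots,U_{N+1}\in\mathcal U$.*

*Proof.* Suppose that $T\notin\mathcal U$. Consider the closed subsets of $T$ that lie in no member of $\mathcal U$. The set $T$ is one of them. By compactness, so is the intersection of any chain of such sets. Zorn's lemma therefore gives a minimal one, $L$.

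In case (a), $L$ is infinite, so it has an accumulation point $t$. Starting from $W_0=T$, choose inductively a point $t_j\in L\cap W_{j-1}$ different from $t$, and disjoint open subsets $V_j\ni t_j$ and $W_j\ni t$ of $W_{j-1}$. The open sets $V_1,V_2,\dots$ are pairwise disjoint, and all meet $L$. In case (b), $L$ has at least $N+1$ points, so there are $N+1$ open sets $V_j$ with these two properties.

By minimality, each $L\setminus V_j$ lies in some $U_j\in\mathcal U$. A point of $L$ belongs to at most one $V_j$, and thus to all the $U_j$ except at most one. So $L\subset[U_1,\dots,U_n]\in\mathcal U$, where $n$ is given by the hypothesis in case (a), and $n=N+1$ in case (b). This is a contradiction. ∎

**Proposition 11.** *Let $\mathcal X$ have property (R), and let $\iota$ be any map from $K$ to a compact Hausdorff space $T$. Suppose that each finite subset of $T$ lies in an open set $U$ such that $\mathcal X$ contains a solution on $\iota^{-1}(U)$. Then $\mathcal X$ contains a solution on $K$.*

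*Proof.* Let $\mathcal U$ be the family of all open $U\subset T$ such that $\mathcal X$ contains a solution on $\iota^{-1}(U)$. Given $U_1,U_2,\dots$ in $\mathcal U$, choose corresponding solutions $x_j$, and take $n$ and $x$ as in (2).

If $\iota(\delta)\in[U_1,\dots,U_n]$, there is $i\le n$ such that $x_j(\delta)\in F(\delta)$ for all $j\le n$ with $j\ne i$. Since $F(\delta)$ is convex, (2) gives $x(\delta)\in F(\delta)$. Hence $[U_1,\dots,U_n]\in\mathcal U$, and Lemma 10(a) yields $T\in\mathcal U$. ∎

The condition in Theorem 1 is clearly necessary. It is sufficient by Propositions 9 and 11, with $T=\overline K$ and $\iota$ the inclusion. ∎

### 3.2 Proof of Corollary 2

Clearly $\gamma(E)\le\gamma^*$ for every $E$. Let $T=\overline K$. Let $\mathcal U$ consist of the open subsets $U$ of $T$ for which some polynomial solution $x$ on $K\cap U$ satisfies
$$\sup_{\delta\in K\cap U}g(x(\delta),\delta)<\gamma^* .$$
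By the definition of $\gamma^*$, we have $T\notin\mathcal U$.

Take $U_1,U_2,\dots$ in $\mathcal U$, with solutions $x_j$ and corresponding suprema $\gamma_j<\gamma^*$. Let $n$ and $x$ be given by Proposition 9. On $K\cap[U_1,\dots,U_n]$ the map $x$ is a solution, and quasiconvexity gives
$$g(x(\delta),\delta)\le\max_{j\le n}\gamma_j<\gamma^* .$$
Thus $[U_1,\dots,U_n]\in\mathcal U$. By Lemma 10(a), some finite set $E\subset T$ must lie in no member of $\mathcal U$. For this set, $\gamma(E)\ge\gamma^*$. ∎

### 3.3 Proof of Theorem 3

(i) By Proposition 11 with $T=\widehat{\mathbb R}^m$, it suffices to prove (R) for regular maps. Let $x_j=P_j/q_j$ with $q_j>0$ on $\mathbb R^m$, and put $X_j=(q_j,P_j)$. Lemma 7 gives a relation $X_n+\sum_{j<n}f_j^2X_j=0$. Define
$$(q,P)=X_n+\sum_{j<n}|f_j|^2X_j .$$
Then $q\ge q_n>0$, so $P/q$ is regular. By Lemma 8, at each $\delta$ and for each $i\le n$ we have $(q,P)=\sum_{j\ne i}\mu_j(q_j,P_j)$ with $\mu_j\ge0$. Thus $P/q$ is the convex combination of the $x_j$, $j\ne i$, with weights $\mu_jq_j/q$.

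(ii) Polynomial maps are regular, so polynomial solutions near all finite sets yield a regular solution $P/q$ on $K$. By invariance, $P$ is a solution too.

(iii) Identify $\mathbb R^6$ with $\mathbb C^3$. Let $c(\theta)=(e^{\mathrm i\theta},e^{2\mathrm i\theta},e^{3\mathrm i\theta})$, and put
$$\Psi(\theta,t)=c(\theta)+tc'(\theta),\qquad K=\{\Psi(\theta,t)\ :\ \theta\in\mathbb R,\ t\in\{0,1\}\cup[2,\infty)\}.$$
With $\varphi_k=e^{\mathrm ik\theta}(1+\mathrm ikt)$, we have $\Psi=(\varphi_1,\varphi_2,\varphi_3)$. Since $|\varphi_1|^2=1+t^2$, the set $K$ is closed, and $t$ and $e^{\mathrm i\theta}$ are continuous functions on it. Impose on a scalar unknown the constraints
$$x>0\ \text{ if }t=0,\qquad x<0\ \text{ if }t=1,\qquad -t<x<t\ \text{ if }t\ge2 .$$

Suppose that $x$ is a polynomial solution on $K$, and put $h=x\circ c$. By the third constraint, the polynomial $t\mapsto x(\Psi(\theta,t))$ has degree at most one. By the chain rule, it equals $h(\theta)+th'(\theta)$. The first two constraints then give $h'<-h<0$ everywhere. This is impossible, because $h$ is periodic.

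We now construct solutions near finite sets. The identity $\varphi_j\varphi_k=\varphi_{j+k}-jk\,t^2e^{\mathrm i(j+k)\theta}$ gives
$$(k-3)\varphi_k=2(k-2)\varphi_1\varphi_{k-1}-(k-1)\varphi_2\varphi_{k-2},\qquad k\ge4 .$$
So every $\varphi_k$ with $k\ge0$ is a polynomial in $\varphi_1,\varphi_2,\varphi_3$. Taking real and imaginary parts, we see that for every real trigonometric polynomial $h$ there is a real polynomial $x$ with $x\circ\Psi=h+th'$.

Let $E\subset\widehat{\mathbb R}^6$ be finite. By trigonometric Hermite interpolation, choose $h$ with $h=1$ and $h'=-2$ at the angles of the points of $E\cap K$. Multiply $h$ by a small positive constant so that $|h|+|h'|<1$ everywhere. The corresponding $x$ satisfies the third constraint wherever $t\ge2$. The rest of $K$ is compact, and on it $x$ satisfies the first two constraints near $E$. Hence $x$ is a solution near $E$. ∎

### 3.4 Proof of Theorem 4

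For a fixed polynomial or regular map, being a solution on $K$ is a first-order statement with real coefficients. Necessity therefore follows from the Tarski–Seidenberg transfer principle.

For sufficiency, let $T$ be the compact Hausdorff space of ultrafilters on the set $K$. Its basic open sets are $U_D=\{\mathfrak u:D\in\mathfrak u\}$, for $D\subset K$. Let $\iota(\delta)$ be the principal ultrafilter at $\delta$, so that $\iota^{-1}(U_D)=D$.

Take $\mathfrak u_1,\dots,\mathfrak u_k\in T$. The ultrapower $R_i=\mathbb R^K/\mathfrak u_i$ is a real closed extension of $\mathbb R$. The class $\delta^i$ of the inclusion $K\to\mathbb R^m$ is a point of $K(R_i)$. Let $x$ be the map that the hypothesis provides for these points, and put
$$D=\{\delta\in K:x(\delta)\in F(\delta)\}.$$
By Łoś's theorem, $x(\delta^i)\in F(\delta^i)$ means that $D\in\mathfrak u_i$. Hence $U_D$ contains all the $\mathfrak u_i$, and $x$ is a solution on $\iota^{-1}(U_D)$.

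Proposition 11 now gives a solution on $K$. The required property (R) is Proposition 9 in the polynomial case, and was proved in Section 3.3 in the regular case. ∎

### 3.5 Proof of Theorem 5

(i) Let $m=1$. For finite $E\subset\overline K$, let $S_E\subset\mathbb R[\delta]^p$ be the convex set of polynomial solutions near $E$. Assume that $S_E\ne\emptyset$ whenever $|E|\le p+1$. For such $E$, let $V_E\subset\mathbb R(\delta)^p$ be the span over $\mathbb R(\delta)$ of $S_E-S_E$. This space decreases when $E$ increases.

Start from $E=\emptyset$, and add one point at a time as long as some point lowers $\dim V_E$. The inequality $|E|+\dim V_E\le p$ is preserved. So every set tested has at most $p+1$ points, and the process stops at a set $E$ with
$$S_{E\cup\{a\}}\ne\emptyset\quad\text{and}\quad V_{E\cup\{a\}}=V_E\qquad\text{for all }a\in\overline K .$$
Put $r=\dim V_E$ and $\Lambda=V_E\cap\mathbb R[\delta]^p$. The latter is a finitely generated $\mathbb R[\delta]$-module.

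Fix $a\in\overline K$. Choose $z_0,\dots,z_r\in S_{E\cup\{a\}}$ such that $z_1-z_0,\dots,z_r-z_0$ form a basis of $V_E$, and let $y_a$ be the average of $z_0,\dots,z_r$. There is a nonzero polynomial $h$ with $h\Lambda\subset\sum_{i}\mathbb R[\delta](z_i-z_0)$. Let $k_a$ exceed the order of vanishing of $h$ at $a$. For every $z\in\Lambda$ we then have
$$(\delta-a)^{k_a}z=\sum_{i=1}^rc_i\,(z_i-z_0),$$
where the $c_i$ are rational functions that are defined at $a$ and vanish there. So near $a$, the values of $y_a+(\delta-a)^{k_a}z$ are convex combinations of those of $z_0,\dots,z_r$. This shows that
$$y_a+(\delta-a)^{k_a}\Lambda\subset S_{\{a\}} .\tag{5}$$

Now let $E'\subset\overline K$ be any finite set. By the Chinese remainder theorem, choose polynomials $e_a$, $a\in E'$, with $e_a\equiv1$ modulo $(\delta-a)^{k_a}$ and $e_a\equiv0$ modulo $(\delta-b)^{k_b}$ for all $b\in E'\setminus\{a\}$. Fix $y\in S_E$, and put
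$$x=y+\sum_{a\in E'}e_a\,(y_a-y).$$
Each $y_a-y$ lies in $\Lambda$, so $x-y_a\in(\delta-a)^{k_a}\Lambda$ for all $a\in E'$. By (5), $x$ is a solution near $E'$. Theorem 1 then gives a polynomial solution on $K$.

For optimality, let $K$ be the union of disjoint compact intervals $I_0,\dots,I_p$ of positive length. On $I_j$, $j\ge1$, require the $j$-th coordinate of $x$ to vanish. On $I_0$, require the coordinates to have sum $1$. There is no polynomial solution. However, a set of at most $p$ points misses one of the intervals, and a constant satisfies the constraints on all the others.

(ii) Given $k\ge1$, let $K$ be the union of the disjoint segments
$$\sigma_j=\{(s,js):1\le s\le2\},\qquad j=0,\dots,k .$$
Require $x=0$ on $\sigma_1,\dots,\sigma_k$, and $x(s,0)=s^{k-1}$ on $\sigma_0$. A polynomial that vanishes on $\sigma_1,\dots,\sigma_k$ is divisible by $\prod_{j=1}^k(\delta_2-j\delta_1)$. Its restriction $x(s,0)$ is then divisible by $s^k$, so there is no polynomial solution.

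A set of at most $k$ points misses some $\sigma_i$. If $i=0$, then $x=0$ is a solution near that set. If $i\ge1$, a suitable constant multiple of $\prod_{1\le j\le k,\ j\ne i}(\delta_2-j\delta_1)$ is one.

(iii) Necessity is clear. For sufficiency, put $N=(p+1)2^m$ and $T=\widehat{\mathbb R}^m$. Let $\mathcal U$ be the family of open $U\subset T$ such that a generic rational solution exists on $K\cap U$. Take $U_1,\dots,U_{N+1}\in\mathcal U$ with solutions $(q_j,P_j)$, and put $X_j=(q_j^2,q_jP_j)$.

The equation $\sum_{j\le N+1}f_j^2X_j=0$ consists of $p+1$ homogeneous quadratic equations in more than $(p+1)2^m$ unknowns. By the Tsen–Lang theorem, after clearing denominators, it has a solution with $f_j\in A$ not all zero. Define
$$(q,P)=\sum_{j\le N+1}|f_j|^2X_j .$$
Then $q=\sum_j|f_j|^2q_j^2$ is a nonzero polynomial.

Let $\delta\in K\cap[U_1,\dots,U_{N+1}]$ satisfy $q(\delta)\ne0$, and choose $i$ such that $\delta\in U_j$ for all $j\ne i$. By Lemma 8, $(q(\delta),P(\delta))$ is a nonnegative combination of the $X_j(\delta)$ with $j\ne i$. The vectors $X_j(\delta)$ with $q_j(\delta)=0$ are zero. Each of the others is a positive multiple of $(1,P_j(\delta)/q_j(\delta))$, and $P_j(\delta)/q_j(\delta)\in F(\delta)$. By convexity, $P(\delta)/q(\delta)\in F(\delta)$.

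Thus $[U_1,\dots,U_{N+1}]\in\mathcal U$, and Lemma 10(b) gives $T\in\mathcal U$. ∎
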